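\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,{\rm d}}
\DeclareMathOperator{\sgn}{sgn}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title{A square--root lower bound and many stable periodic solutions for high--frequency extremum seeking with state--dependent delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the predictor--based extremum seeking loop of Mesquita, Oliveira and dos Reis for a scalar quadratic map, with fixed gains, fixed dither amplitude and dither frequency $\omega\to\infty$. The state--dependent delay is smooth, and its derivative is nonzero at both ends of the dither interval and almost everywhere inside it. Apart from one explicit degenerate case, we prove that the loop has at least a constant times $\sqrt\omega$ exponentially stable periodic solutions near the optimizer, and that its worst ultimate estimation error over small initial data is at least a constant times $\omega^{-1/2}$. Thus the uniqueness and the $O(1/\omega)$ error known for constant delays both fail. The order $\omega^{-1/2}$ is exact when the critical points of the delay are nondegenerate. When there are none and the two end slopes have irrational ratio, we find the exact constant, which does not depend on the gains. The error always tends to zero, but one degenerate critical point can make it do so arbitrarily slowly. In this regime the delay rate necessarily exceeds one. If the rate is kept below one by weakening the state dependence as $\omega$ grows, an example shows that convergence can fail altogether.
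\end{abstract}

\section{Introduction}

The stability theory of extremum seeking has rested on averaging since the work of Krsti\'c and Wang (\cite{KW}). A dither $a\sin\omega t$ is added to the input of an unknown map, the output is demodulated, and for large $\omega$ the loop behaves like a gradient system. For constant delays, the averaging theory of Hale and Verduyn Lunel (\cite{HVL}) keeps this picture intact. With predictor feedback, the loop has a locally unique exponentially stable periodic solution, at distance $O(1/\omega)$ from the optimizer (see \cite{OKT,OK}).

More recently, Mesquita, Oliveira and dos Reis (\cite{MOR}) formulated a periodic averaging principle for measure functional differential equations with state--dependent delays. As its application, they state the same two conclusions, uniqueness and an $O(1/\omega)$ bound, for a loop whose delay $D(\theta)$ depends on the input $\theta$ \cite[Section 5.4]{MOR}. They assume that the delay rate $\frac{\rm d}{{\rm d}t}D(\theta(t))$ stays below one. Our goal is to determine the accuracy that this loop can really achieve.

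More precisely, we consider equations of the form
\begin{equation}\label{eq}
\begin{aligned}
\ddot z(t)+c\dot z(t)+\lambda z(t)&=f\big(\psi(t),z(t),z(\phi(t))\big)+R[z](t),\\
\phi(t)=t-D\big(z(t)&+a\sin\omega t\big),\qquad \psi(t)=\omega\phi(t),
\end{aligned}
\end{equation}
where $f$ is periodic with mean zero in $\psi$, and $R[z]$ is an integral term that is quadratic in $\dot z$. The loop of \cite{MOR}, including its filter and predictor, has exactly this form, with $z$ the estimation error.

The difficulty is that the delay acts on the fast phase. The right--hand side of \eqref{eq} has a Lipschitz constant of order $\omega$ in $z$, so \cite[Theorem 4.1]{MOR} does not apply to it. Moreover, the delayed dither $\sin\psi(t)$, whose mean is taken to be zero in \cite[Section 5.3]{MOR}, has in general a nonzero mean. The delay is stationary at the two turning points of the dither. These points produce a force of size $\omega^{-1/2}$ that oscillates in $z$ on the scale $1/\omega$.

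We assume that $D$ is smooth, that $D'(\pm a)\neq0$, that $D'\neq 0$ almost everywhere on $[-a,a]$, and that the contributions of the two turning points do not cancel identically. We then find a center $\xi_\omega\to0$ and constants $0<\rho_*\le\rho^*$ with the following properties for large $\omega$.
\begin{itemize}
\item For every fixed nonempty open interval $I\subset(-\rho_*,\rho_*)$, the set $\xi_\omega+\omega^{-1/2}I$ contains at least a constant times $\sqrt\omega$ exponentially stable periodic solutions (Theorem \ref{many}).
\item Every solution with small initial data ends up within $(\rho^*+o(1))\omega^{-1/2}$ of $\xi_\omega$ (Theorem \ref{ultimate}).
\end{itemize}
For the extremum seeking loop, $\rho^*$ is explicit, and $\rho_*=\rho^*$ whenever $D'(a)/D'(-a)$ is irrational (Theorem \ref{main}). The center is governed by the critical points of $D$. It is $O(\omega^{-1/2})$ if they are nondegenerate, and it can tend to zero arbitrarily slowly otherwise (Theorem \ref{slow}).

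These theorems do not assume the bound on the delay rate. For a fixed delay and amplitude, that bound cannot hold at high frequency (Remark \ref{rate}). It can be enforced by letting the slope of the delay be of order $1/\omega$, but then the loop can stay a fixed distance away from its target state (Theorem \ref{weak}).

To our knowledge, no sharp accuracy result was available for extremum seeking with state--dependent delays. Recent results on variable delays concern other regimes. Li, Zhu and Su (\cite{LZS}) keep the variation of the delay below half a dither period, and Jbara, Fridman and Yang (\cite{JFY}) use dithers that are slow compared with the delay. The closest work on multiplicity is that of Trollberg and Jacobsen (\cite{TJ}). They show that a phase lag depending on the operating point can create spurious periodic solutions for dynamic plants, and they exhibit at least five solutions in an example, only one of which is related to the optimum. Here the map is static, the number of stable solutions is unbounded, and all of those that we construct tend to the optimizer.

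Several ideas that we use come from elsewhere. Square roots of the small parameter arise from stationary phases in passage through resonance (\cite{Ne}). Trapping by a finely oscillating potential is the subject of the theory of wiggly energies (\cite{ACJ}). Integrating an equation over a moving window of one period is the starting point of the time--delay approach to averaging (\cite{FZ}).

\textbf{Preliminaries.}~~We need three standard facts on oscillatory integrals as $\omega\to\infty$. See \cite[Theorem 7.7.5]{Ho} and \cite[Chapter VIII, Section 1]{St}.

\begin{theorem}\label{osc}
Let $\Psi$ be real and smooth, and let $\zeta$ be smooth and supported in a compact interval $I$.
\begin{enumerate}[label={\rm(\roman*)}]
\item If $\Psi$ has only one critical point $s_0$ in $I$, and $\Psi''(s_0)\ne0$, then
\[
\int e^{i\omega\Psi}\zeta\dd s=\sqrt{\frac{2\pi}{\omega|\Psi''(s_0)|}}\;e^{i\omega\Psi(s_0)+\frac{i\pi}{4}\sgn\Psi''(s_0)}\,\zeta(s_0)+O(\omega^{-3/2}).
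\]
The error is uniform in smooth families with a compact parameter set.
\item If at each point of $I$ one of $\Psi',\dots,\Psi^{(m)}$ is nonzero, then $\int e^{i\omega\Psi}\zeta\dd s=O(\omega^{-1/m})$.
\item For $m\ge2$ there is $c_m\neq0$ such that $\int e^{i\omega s^m}\zeta\dd s=c_m\zeta(0)\omega^{-1/m}+O(\omega^{-2/m})$.
\end{enumerate}
\end{theorem}

Given $h>0$, we write $|X|_t=\sup_{t-h\le s\le t}|X(s)|$. The next lemma is a standard inequality of Halanay type.

\begin{lemma}\label{hal}
Let $\mathsf A$ be a matrix with $\|e^{\mathsf At}\|\le Me^{-2\mu t}$ for $t\geq0$, where $M\ge1$ and $\mu>0$. Let $X$ be bounded on $[t_0-h,t_1]$ and of class $C^1$ on $[t_0,t_1]$. Suppose that
\[
|\dot X(t)-\mathsf AX(t)|\le\sigma|X|_t+d_0\quad\text{on }[t_0,t_1],
\]
where $\sigma,d_0\ge0$ and $2M\sigma e^{\mu h}\le\mu$. Then $|X(t)|\le2M\big(e^{-\mu(t-t_0)}|X|_{t_0}+d_0/\mu\big)$ on $[t_0-h,t_1]$.
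\end{lemma}

\begin{proof}
We may assume $d_0>0$. Let $w(t)$ be the expression in parentheses, and let $K=\sup|X|/w$. We have $w(s)\le e^{\mu(t-s)}w(t)$ for $s\le t$. By variation of constants, for $t\geq t_0$,
\[
|X(t)|\le Mw(t)+M\sigma Ke^{\mu h}\mu^{-1}w(t)\le(M+K/2)\,w(t).
\]
Since $|X|\le w$ before $t_0$, we get $K\le M+K/2$.
\end{proof}

\section{The phase space and the averaged force}

Fix $a,c,\lambda,r>0$. The integral term in \eqref{eq} is
\[
R[z](t)=p\big(\psi(t),z(\phi(t))\big)\int_{\phi(t)}^tq\big(\psi(\tau),z(\phi(\tau)),\dot z(\tau)\big)\,\dot z(\tau)^2\dd\tau .
\]
We denote the whole right--hand side of \eqref{eq} by $F[z](t)$. Throughout Sections 2--4 we assume the following.

\begin{enumerate}
\item[(A1)] $D\colon\R\to[0,r]$ is smooth, the slopes $\kappa_\pm=D'(\pm a)$ are nonzero, and $D'\neq0$ almost everywhere on $[-a,a]$.
\item[(A2)] $f(\psi,x_1,x_2)=\sum_{0<|n|\le N}f_n(x_1,x_2)e^{in\psi}$. The functions $f,p,q$ are real and $2\pi$--periodic in $\psi$. For some $\delta_0>0$, they are smooth when their other arguments lie in $[-\delta_0,\delta_0]$.
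\end{enumerate}

We decrease $\delta_0$ so that $3\delta_0<a$ and $D'(\theta)\ne0$ whenever $\theta$ is within $3\delta_0$ of $a$ or $-a$. We put $T=2\pi/\omega$ and $h=2r+1$, and assume $T\le1$. The mean of a $T$--periodic function is denoted by $\langle\cdot\rangle$. Constants $C$ do not depend on $\omega$, on time or on the solution. The symbols $O$ and $o$ refer to $\omega\to\infty$ and are uniform in the same sense.

The phase space is $\mathcal B=C^1([-h,0])$. With $z_t(s)=z(t+s)$, its norm is $\|z_t\|=|z|_t+|\dot z|_t$. We work in the open ball $\Omega\subset\mathcal B$ of radius $\delta_0$ about $0$. Define
\[
Q[z](t)=-\omega D'\big(z(t)+a\sin\omega t\big)\,\partial_\psi f\big(\psi(t),z(t),z(\phi(t))\big).
\]

\begin{lemma}\label{diff}
If $z_t\in\Omega$, then $|F[z](t)|\le C$, $|Q[z](t)|\le C\omega$ and $|R[z](t)|\le C\max_{[t-r,t]}\dot z^2$. If also $(z+x)_t\in\Omega$ and $u_*=\max\{|\dot z|_t,|\dot z+\dot x|_t\}$, then
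\[
\big|F[z+x](t)-F[z](t)-Q[z](t)x(t)\big|\le C\big(1+\omega u_*^2+\omega^2|x|_t\big)|x|_t+Cu_*|\dot x|_t .
\]
\end{lemma}

\begin{proof}
The first three bounds are immediate. Now replace $z$ by $z+x$, and let $\tau\in[t-r,t]$. Then $\phi(\tau)$ and $z(\phi(\tau))$ change by $O(|x|_t)$, and $\psi(\tau)$ changes by
\[
-\omega D'(z(\tau)+a\sin\omega\tau)\,x(\tau)+O(\omega|x|_t^2).
\]
By Taylor's formula, $f$ changes by $Q[z](t)x(t)+O(|x|_t+\omega^2|x|_t^2)$. In $R$, the integrand is $O(u_*^2)$ and changes by $O(\omega u_*^2|x|_t+u_*|\dot x|_t)$. The lower limit changes by $O(|x|_t)$, and $p$ changes by $O(\omega|x|_t)$. Adding these contributions gives the estimate.
\end{proof}

\begin{remark}
Write $U=\dot z$ and $z(t+s)=z(t)-\int_{t+s}^tU$. Then \eqref{eq} is a retarded equation for $(z,U)$ on a space of continuous functions. Its right--hand side is continuous, bounded and, by Lemma \ref{diff}, Lipschitz in the state. By \cite[Chapter 2]{HVLbook}, each $z_0\in\Omega$ determines a unique solution, which continues as long as $\|z_t\|$ stays below a constant smaller than $\delta_0$. Monotonicity of $\phi$ is not needed.
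\end{remark}

For $|\xi|\le\delta_0$, the \emph{averaged force} is
\begin{equation}\label{b}
b(\xi)=-\lambda\xi+\langle F[\xi]\rangle=-\lambda\xi+\frac1{2\pi}\int_{-\pi}^{\pi}f\big(s-\omega D(\xi+a\sin s),\xi,\xi\big)\dd s .
\end{equation}
It still depends on $\omega$. To separate the turning points $s=\pm\pi/2$ from the rest, fix $\chi\in C_c^\infty(-a,a)$ with $0\le\chi\le1$ and $\chi=1$ on $[-a+\delta_0,a-\delta_0]$, and let
\begin{equation}\label{beta}
\beta(\xi)=-\lambda\xi+\frac1{2\pi}\int_{-\pi}^{\pi}\chi(a\sin s)\,f\big(s-\omega D(\xi+a\sin s),\xi,\xi\big)\dd s .
\end{equation}
The turning points are described by the real trigonometric polynomials
\begin{equation}\label{w}
w_\pm(x)=\frac1{\sqrt{2\pi a|\kappa_\pm|}}\sum_{0<|n|\le N}\frac{f_n(0,0)}{\sqrt{|n|}}\exp\Big(in\big(\pm\tfrac\pi2-x\big)\pm\tfrac{i\pi}4\sgn(n\kappa_\pm)\Big).
\end{equation}
For $\alpha=(\alpha_+,\alpha_-)$ in $\mathbb T^2=(\R/2\pi\mathbb Z)^2$, put $W(\alpha)=w_+(\alpha_+)+w_-(\alpha_-)$. Let $\partial_\kappa$ be the derivative along $\kappa=(\kappa_+,\kappa_-)$, and let
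\[
\alpha_\omega(\xi)=\big(\omega D(\xi+a),\,\omega D(\xi-a)\big).
\]

\begin{lemma}\label{force}
The following statements hold uniformly for $|\xi|\le\delta_0$.
\begin{enumerate}[label={\rm(\roman*)}]
\item There is $\eta(\omega)\to0$ such that $\big|\int_Ie^{-in\omega D(\xi+a\sin s)}\dd s\big|\le\eta(\omega)$ for $0<|n|\le N$ and all intervals $I$ of length at most $2\pi$.
\item For large $\omega$, the function $\beta$ has a unique zero $\xi_\omega$, and
\[
\beta(\xi)=-(\lambda+o(1))(\xi-\xi_\omega),\qquad \xi_\omega=(1+o(1))\,\beta(0)/\lambda\to0 .
\]
If at each point of $[-a,a]$ one of $D',\dots,D^{(m)}$ is nonzero, then $\xi_\omega=O(\omega^{-1/m})$.
\item We have
\begin{align*}
b(\xi)&=\beta(\xi)+\omega^{-1/2}\big[W(\alpha_\omega(\xi))+O(|\xi|+\omega^{-1})\big],\\
b'(\xi)&=\omega^{1/2}\big[\partial_\kappa W(\alpha_\omega(\xi))+O(|\xi|+\omega^{-1/2})\big].
\end{align*}
\end{enumerate}
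\end{lemma}

\begin{proof}
Consider the functionals $\zeta\mapsto\int\zeta(\theta)e^{-in\omega D(\theta)}\dd\theta$ on $L^1(-a-\delta_0,a+\delta_0)$. They have norm one. By integration by parts, they tend to zero on smooth functions compactly supported in $\{D'\ne0\}$, and these are dense by (A1). Hence they tend to zero uniformly on compact subsets of $L^1$.

For (i), split $I$ into at most three intervals on which $\sin s$ is monotone, and substitute $\theta=\xi+a\sin s$. The resulting amplitudes are translates of restrictions of $(a^2-\theta^2)^{-1/2}$ to subintervals of $(-a,a)$. They form a compact subset of $L^1$, which proves (i).

For (ii), the same substitution gives
\[
\beta(\xi)+\lambda\xi=\sum_nf_n(\xi,\xi)\int\zeta_n(\theta-\xi)\,e^{-in\omega D(\theta)}\dd\theta
\]
with fixed $\zeta_n\in C_c^\infty(-a,a)$. The phase no longer contains $\xi$. Therefore this function tends to zero together with its derivative, which proves the first assertion. The second follows from Theorem \ref{osc}(ii) at $\xi=0$.

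For (iii), the difference $b-\beta$ is an integral over two intervals around $\pm\pi/2$, on which $\xi+a\sin s$ is within $2\delta_0$ of $\pm a$. On these intervals the phase $-nD(\xi+a\sin s)$ has only the critical points $\pm\pi/2$. Its second derivative there is $\pm naD'(\xi\pm a)$, and $1-\chi(a\sin s)=1$ near them. Apply Theorem \ref{osc}(i), and replace $f_n(\xi,\xi)$ and $D'(\xi\pm a)$ in the amplitudes by their values at $\xi=0$. This gives the first formula.

Differentiating $b-\beta$ gives a bounded term, plus the same integrals with the additional factor $-in\omega D'(\xi+a\sin s)$. Since $\beta'=O(1)$, a second application of Theorem \ref{osc}(i) gives the second formula.
\end{proof}

\section{Existence and multiplicity of stable periodic solutions}

In this section we show that every sufficiently steep downward crossing of zero by $b$ produces a stable periodic solution, and then we count such crossings. We call a periodic solution $z$ \emph{exponentially stable} if there is $K$ such that every solution $z+x$ with $\|x_{t_0}\|$ small enough exists for all $t\ge t_0$ and satisfies
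\[
\|x_t\|\le Ke^{-c(t-t_0)/4}\|x_{t_0}\| .
\]
The constant $K$ and the size of the neighborhood may depend on $\omega$, but not on $t_0$.

\begin{lemma}\label{crit}
There is $K_0>0$ with the following property for all large $\omega$. Suppose that $[\xi_1,\xi_2]\subset[-\delta_0/2,\delta_0/2]$ and
\[
b(\xi_1)\ge K_0/\omega,\qquad b(\xi_2)\le-K_0/\omega,\qquad b'\le-K_0\ \text{ on }[\xi_1,\xi_2].
\]
Then \eqref{eq} has an exponentially stable $T$--periodic solution $z$ with mean $\xi\in[\xi_1,\xi_2]$, and $|z-\xi|\le C\omega^{-2}$, $|\dot z|\le C\omega^{-1}$.
\end{lemma}

\begin{proof}
We use a Lyapunov--Schmidt reduction. The constants $C$ below do not depend on $K_0$. Let $\mathcal Lv=\ddot v+c\dot v+\lambda v$. Let $\mathcal P$ be the Banach space of $T$--periodic $C^1$ functions of mean zero, with norm $\|\dot v\|_\infty$. On $\mathcal P$ we have $\|v\|_\infty\le T\|\dot v\|_\infty$.

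\medskip
\noindent\textbf{Statement 1:} For $|\xi|\le\delta_0/2$ there is $v^\xi\in\mathcal P$, depending continuously on $\xi$, with $\|\dot v^\xi\|_\infty\le C/\omega$ and
\[
\mathcal Lv^\xi=F[\xi+v^\xi]-\langle F[\xi+v^\xi]\rangle .
\]
Indeed, if $g$ is continuous and $T$--periodic with mean zero, then $\mathcal Lv=g$ has a unique $T$--periodic solution, and it lies in $\mathcal P$. Moreover,
\[
\|\dot v\|_\infty\le T\|\ddot v\|_\infty\le T\big(\|g\|_\infty+(c+\lambda T)\|\dot v\|_\infty\big),
\]
so $\|\dot v\|_\infty\le2T\|g\|_\infty$ for large $\omega$. Let $C_0$ be a bound for $|F|$. The operator
\[
v\mapsto\mathcal L^{-1}\big(F[\xi+v]-\langle F[\xi+v]\rangle\big)
\]
maps the closed ball of radius $4C_0T$ in $\mathcal P$ into itself. On this ball $\|v\|_\infty\le C\omega^{-2}$, and Lemma \ref{diff} gives
\begin{equation}\label{lip}
\begin{aligned}
\|F[\xi+v_1]-F[\xi+v_2]\|_\infty&\le C\omega\|v_1-v_2\|_\infty+C\omega^{-1}\|\dot v_1-\dot v_2\|_\infty\\
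&\le C\|\dot v_1-\dot v_2\|_\infty .
\end{aligned}
\end{equation}
Thus the operator is a contraction with constant $CT$. It is continuous in $\xi$, and the statement follows.

\medskip
\noindent\textbf{Statement 2:} For some $\xi\in[\xi_1,\xi_2]$, the function $z=\xi+v^\xi$ solves \eqref{eq}.

It does so exactly when $-\lambda\xi+\langle F[\xi+v^\xi]\rangle=0$. By \eqref{lip} with $v_2=0$, this continuous function of $\xi$ differs from $b(\xi)$ by at most $C/\omega$. If $K_0>C$, it changes sign on $[\xi_1,\xi_2]$.

\medskip
\noindent\textbf{Statement 3:} This solution is exponentially stable.

Let $z+x$ be another solution, on a time interval starting at $t_0$ on which $\|x_t\|\le\omega^{-2}$. Since $|z-\xi|\le C\omega^{-2}$, we have $Q[z]-Q[\xi]=O(1)$. By Lemma \ref{diff} with $u_*\le C/\omega$,
\[
\ddot x+c\dot x=Q[\xi](t)\,x+\mathsf e(t),\qquad|\mathsf e(t)|\le C|x|_t+C\omega^{-1}|\dot x|_t ,
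\]
where $-\lambda x$ has been included in $\mathsf e$. Differentiating \eqref{b} gives $\langle Q[\xi]\rangle=b'(\xi)+O(1)$. So, if $K_0$ is large, $\langle Q[\xi]\rangle=-\nu^2$ with $\nu\ge\max\{1,c\}$ and $K_0/2\le\nu^2\le C\omega$.

Let $\Pi$ be the $T$--periodic function of mean zero with $\ddot\Pi=Q[\xi]+\nu^2$. Then $|\dot\Pi|\le C$ and $|\Pi|\le C/\omega$. Put
\[
X_1=\nu e^{-\Pi}x,\qquad X_2=e^{\Pi}(\dot x-\dot\Pi x).
\]
Direct differentiation gives
\[
\dot X_1=\nu e^{-2\Pi}X_2,\qquad\dot X_2=-\nu e^{2\Pi}X_1-cX_2+e^{\Pi}\big(\mathsf e-(\dot\Pi^2+c\dot\Pi)x\big).
\]
Since $|x|\le C|X|/\nu$ and $|\dot x|\le C|X|$, we obtain
\[
|\dot X-\mathsf AX|\le C\Big(\frac\nu\omega+\frac1\nu\Big)|X|_t,\qquad\mathsf A=\begin{pmatrix}0&\nu\\-\nu&-c\end{pmatrix}.
\]
The matrix $\mathsf A+\frac c2\,{\rm Id}$ has norm at most $\nu+c/2$, and its square is $-(\nu^2-c^2/4)\,{\rm Id}$. As $\nu\ge c$, it follows that $\|e^{\mathsf At}\|\le3e^{-ct/2}$.

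Take first $K_0$ and then $\omega$ large. Lemma \ref{hal} applies with $M=3$, $\mu=c/4$ and $d_0=0$, and gives
\[
\|x_t\|\le C\nu e^{-c(t-t_0)/4}\|x_{t_0}\| .
\]
If $\|x_{t_0}\|\le\omega^{-3}$, the right--hand side is at most $C\omega^{-5/2}$. Hence $\|x_t\|$ never reaches $\omega^{-2}$, and the estimate holds for all $t\ge t_0$.
\end{proof}

On the scale $1/\omega$, the oscillating part of $b$ is modeled by the functions
\[
V_\alpha(u)=W(\alpha+u\kappa),\qquad\alpha\in\mathbb T^2,\ u\in\R .
\]
For the rest of this section we assume that the two turning points do not cancel:
\begin{enumerate}
\item[(A3)] None of the functions $V_\alpha$ vanishes identically.
\end{enumerate}
Define
\begin{equation}\label{rho}
\rho_*=\frac1\lambda\inf_{\alpha\in\mathbb T^2}\min\Big\{\sup_uV_\alpha(u),\ \sup_u\big(-V_\alpha(u)\big)\Big\},\qquad\rho^*=\frac1\lambda\max_{\mathbb T^2}|W| .
\end{equation}

\begin{lemma}\label{level}
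We have $\rho_*>0$. For all but countably many $\ell\in(-\lambda\rho_*,\lambda\rho_*)$ there are $L,\gamma>0$ such that, for every $\alpha\in\mathbb T^2$, some $0\le u_1<u_2\le L$ satisfy
\begin{equation}\label{cross}
V_\alpha(u_1)>\ell+\gamma,\qquad V_\alpha(u_2)<\ell-\gamma,\qquad V_\alpha'<-\gamma\ \text{ on }[u_1,u_2].
\end{equation}
\end{lemma}

\begin{proof}
Each $V_\alpha$ is a nonzero finite trigonometric sum with the nonzero frequencies $n\kappa_\pm$. It is thus almost periodic with mean zero, and takes both signs. The two suprema in \eqref{rho} are therefore positive lower semicontinuous functions on the compact torus. Hence $\rho_*>0$.

We claim that the set $Z=\{\partial_\kappa W=\partial_\kappa^2W=0\}$ is countable. By (A3), some $f_n(0,0)$ is nonzero, so neither of $w_\pm$ is constant. The gradient $(\kappa_+w_+''(\alpha_+),\kappa_-w_-''(\alpha_-))$ of $\partial_\kappa W$ therefore vanishes at only finitely many points. Near any other point of $Z$, the set $\{\partial_\kappa W=0\}$ is a regular analytic arc.

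If $\partial_\kappa^2W$ vanished identically on this arc, the arc would be a segment parallel to $\kappa$. Some $V_\alpha$ would then be constant on an interval, hence identically zero, contrary to (A3). By analyticity, the point is isolated in $Z$. This proves the claim.

Now let $|\ell|<\lambda\rho_*$ with $\ell\notin W(Z)$, and fix $\alpha$. By almost periodicity, $V_\alpha-\ell$ takes both signs for arbitrarily large $u$. Being analytic, it changes sign from positive to negative at some $u_0>0$, which is a zero of odd order. An order of three or more would give $\alpha+u_0\kappa\in Z$ and $\ell\in W(Z)$. Thus $V_\alpha'(u_0)<0$.

It follows that \eqref{cross} holds for this $\alpha$, with $u_1,u_2$ close to $u_0$ and some $\gamma>0$. The same $u_1,u_2,\gamma$ serve for all nearby $\alpha$. A finite cover of $\mathbb T^2$ provides uniform $L$ and $\gamma$.
\end{proof}

\begin{theorem}[Multiplicity]\label{many}
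Assume {\rm(A1)--(A3)}, and let $I\subset(-\rho_*,\rho_*)$ be a nonempty open interval. There is $\gamma_I>0$ such that, for all large $\omega$, equation \eqref{eq} has at least $\gamma_I\sqrt\omega$ exponentially stable $T$--periodic solutions with distinct means, each satisfying
\[
\sqrt\omega\,\big(z(t)-\xi_\omega\big)\in I\quad\text{and}\quad|\dot z(t)|\le C/\omega\qquad\text{for all }t .
\]
\end{theorem}

\begin{proof}
Choose $\ell,L,\gamma$ as in Lemma \ref{level}, with $\ell/\lambda\in I$. Choose a compact interval $I'\subset I$ of positive length such that $|\lambda Y-\ell|\le\gamma/2$ for $Y\in I'$. For large $\omega$, the set $\xi_\omega+\omega^{-1/2}I'$ contains at least $|I'|\sqrt\omega/(2L)$ pairwise disjoint intervals of the form $[\xi_0,\xi_0+L/\omega]$.

In any one of them, write $\xi=\xi_0+u/\omega$ and $Y=\sqrt\omega(\xi-\xi_\omega)\in I'$, and put $\alpha=\alpha_\omega(\xi_0)$. Since $\xi=o(1)$, we have $\alpha_\omega(\xi)=\alpha+u\kappa+o(1)$. By Lemma \ref{force},
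\[
\omega^{1/2}b(\xi)=V_\alpha(u)-\lambda Y+o(1),\qquad\omega^{-1/2}b'(\xi)=V_\alpha'(u)+o(1),
\]
uniformly over all these intervals. Take $u_1,u_2$ from \eqref{cross}, and let $\xi_j=\xi_0+u_j/\omega$ for $j=1,2$. For large $\omega$,
\[
b(\xi_1)\ge\frac{\gamma}{4\sqrt\omega},\qquad b(\xi_2)\le-\frac{\gamma}{4\sqrt\omega},\qquad b'\le-\frac{\gamma\sqrt\omega}2\ \text{ on }[\xi_1,\xi_2].
\]
Lemma \ref{crit} now gives one solution for each interval. It stays within $C\omega^{-2}$ of its mean, so $\sqrt\omega(z-\xi_\omega)$ stays in $I$.
\end{proof}

\section{Periodic averaging principle and ultimate bound}

We now prove the matching upper bound. Condition (A3) is not needed in this section. For a solution $z$ starting at time $0$ and for $t\ge T$, let
\[
\bar z(t)=\frac1T\int_{t-T}^tz(\tau)\dd\tau .
\]

\begin{theorem}[Averaging]\label{avg}
Assume {\rm(A1)} and {\rm(A2)}. As long as the solution remains in $\Omega$, we have for $t\geq T$
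\begin{equation}\label{close}
|\bar z(t)-z(t)|\le T|\dot z|_t,\qquad|\dot{\bar z}(t)-\dot z(t)|\le C/\omega,
\end{equation}
and
\[
\big|\ddot{\bar z}(t)+c\dot{\bar z}(t)-b(\bar z(t))\big|\le C\big(\eta(\omega)+\omega^{-1/2}+|\dot z|_t\big)\,|\dot z|_t .
\]
\end{theorem}

\begin{proof}
The bounds \eqref{close} follow from the definition of $\bar z$ and from $|\ddot z|\le C$. Fix $t$, and put $\xi=z(t)$ and $u=|\dot z|_t$. Averaging \eqref{eq} over $[t-T,t]$, and using the bound on $R$ in Lemma \ref{diff}, we get
\begin{equation}\label{mean}
\begin{aligned}
\ddot{\bar z}+c\dot{\bar z}={}&b(\xi)+\lambda(\xi-\bar z)+O(u^2)\\
&+\frac1{2\pi}\sum_n\int_{\omega t-2\pi}^{\omega t}e^{-in\omega D(\xi+a\sin s)}A_n(s)\dd s .
\end{aligned}
\end{equation}
Here, with $\tau=s/\omega$,
\begin{align*}
A_n(s)&=e^{ins}\Big[f_n\big(z(\tau),z(\phi(\tau))\big)e^{-in\Delta(s)}-f_n(\xi,\xi)\Big],\\
\Delta(s)&=\omega\big[D(z(\tau)+a\sin s)-D(\xi+a\sin s)\big].
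\end{align*}
Since $|z(\tau)-\xi|\le Tu$, we have $\Delta=O(u)$ and
\begin{align*}
\Delta'(s)={}&D'(z(\tau)+a\sin s)\,\dot z(\tau)\\
&+\omega a\cos s\,\big[D'(z(\tau)+a\sin s)-D'(\xi+a\sin s)\big]=O(u).
\end{align*}
Also $|z(\phi(\tau))-\xi|\le hu$. Since $|\dot\phi|\le C\omega$, the derivatives of $z(\tau)$ and $z(\phi(\tau))$ with respect to $s$ are $O(u)$. Therefore $|A_n|+|A_n'|\le Cu$.

Integrating by parts and using Lemma \ref{force}(i), we bound each integral in \eqref{mean} by $C\eta(\omega)u$. Finally, $|b'|\le C\sqrt\omega$ by Lemma \ref{force}(iii), so
\[
|b(\xi)-b(\bar z)|+\lambda|\xi-\bar z|\le C\omega^{-1/2}u. \qedhere
\]
\end{proof}

\begin{theorem}[Ultimate bound]\label{ultimate}
Assume {\rm(A1)} and {\rm(A2)}. There are $\delta_1,\mu>0$, independent of $\omega$, such that for all large $\omega$ every solution with $\|z_0\|\le\delta_1$ exists for all $t\ge0$ and satisfies
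\begin{gather}
|z(t)-\xi_\omega|+|\dot z(t)|\le C\big(e^{-\mu t}+\omega^{-1/2}\big),\label{rough}\\
\limsup_{t\to\infty}|z(t)-\xi_\omega|\le\big(\rho^*+o(1)\big)\omega^{-1/2}.\label{fine}
\end{gather}
\end{theorem}

\begin{proof}
\noindent\textbf{Statement 1:} The solution is global and satisfies \eqref{rough}.

Put $X=(\bar z-\xi_\omega,\dot{\bar z})$ for $t\ge T$, and $X=(z-\xi_\omega,\dot z)$ for $t<T$. By \eqref{close}, $X$ differs from $(z-\xi_\omega,\dot z)$ by at most $C/\omega$. By Lemma \ref{force},
\[
b(\bar z)=-(\lambda+o(1))(\bar z-\xi_\omega)+O(\omega^{-1/2}).
\]
Let $\delta<\delta_0$. As long as $\|z_t\|\le\delta$, Theorem \ref{avg} gives, for $t\ge T$,
\[
|\dot X-\mathsf AX|\le\big(C\delta+o(1)\big)|X|_t+C\omega^{-1/2},\qquad\mathsf A=\begin{pmatrix}0&1\\-\lambda&-c\end{pmatrix}.
\]
The matrix $\mathsf A$ is Hurwitz. Fix $\delta$ so small that Lemma \ref{hal} applies, with $t_0=T$, for all large $\omega$. On $[0,T]$ we have $\|z_t\|\le\delta_1+C/\omega$, so $|X|_T\le\delta_1+o(1)$. Hence
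\[
|X(t)|\le C\big(\delta_1+o(1)\big)e^{-\mu t}+C\omega^{-1/2}.
\]
In particular $\|z_t\|\le C\delta_1+o(1)$. For $\delta_1$ small this is less than $\delta/2$, so $\|z_t\|$ never reaches $\delta$. The statement follows.

\medskip
\noindent\textbf{Statement 2:} Inequality \eqref{fine} holds.

Let $Y=\sqrt\omega(\bar z-\xi_\omega)$. By \eqref{rough}, for all sufficiently large $t$ we have $|Y|+|\dot Y|\le C$ and $|\dot z|_t\le C\omega^{-1/2}$. We consider only such $t$. Then $\bar z=o(1)$, and Theorem \ref{avg} and Lemma \ref{force} give
\[
\ddot Y+c\dot Y+\lambda Y=W(\alpha_\omega(\bar z))+o(1).
\]
Let $P_\pm$ be periodic primitives of $w_\pm$, and put
\[
\Theta=\omega^{-1/2}\sum_\pm\kappa_\pm^{-1}P_\pm\big(\omega D(\bar z\pm a)\big).
\]
Then $\Theta=o(1)$ and $\dot\Theta=W(\alpha_\omega(\bar z))\,\dot Y+o(1)$. Define the locally Lipschitz functions
\[
S=\sgn(Y)\max\{|Y|-\rho^*,0\},\qquad E=\frac12\dot Y^2+\frac\lambda2Y^2+\frac c2S\dot Y+\frac{c^2}4S^2-\Theta .
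\]
Almost everywhere, $S\dot S=S\dot Y$ and $\dot S\dot Y\le\dot Y^2$. Since $|W|\le\lambda\rho^*$, we also have $S\,(W-\lambda Y)\le-\lambda S^2$. Therefore, almost everywhere,
\[
\dot E=-c\dot Y^2+\frac c2\dot S\dot Y+\frac c2S\,(W-\lambda Y)+o(1)\le-\frac c2\dot Y^2-\frac{c\lambda}2S^2+o(1).
\]
The quadratic form in $(\dot Y,S)$ that appears in $E$ is nonnegative, and $|Y|\le\rho^*+|S|$. Hence
\[
\frac\lambda2Y^2-o(1)\le E\le\frac\lambda2(\rho^*)^2+C\big(|\dot Y|+|S|\big)+o(1).
\]
Fix $\sigma>0$. For large $\omega$, the last two displays show that $\dot E\le-\sigma^2/C$ almost everywhere on the set where $E\ge\frac\lambda2(\rho^*)^2+\sigma$. So $E$ eventually stays at or below this level, and
\[
\limsup_{t\to\infty}Y^2\le(\rho^*)^2+2\sigma/\lambda+o(1).
\]
Since $\sigma$ is arbitrary, \eqref{fine} follows from \eqref{close}.
\end{proof}

\section{Application to extremum seeking with predictor feedback}

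\subsection{Problem statement}

Let $H<0$, $y^*\in\R$ and $a,k,c>0$. We translate the input so that the maximizer is $\theta^*=0$. The estimate $z$ of $\theta^*$ is then also the estimation error. The equations of \cite[Sections 5.1--5.3]{MOR} define the loop
\begin{equation}\label{loop}
\begin{gathered}
\theta(t)=z(t)+a\sin\omega t,\quad\phi(t)=t-D(\theta(t)),\quad y(t)=y^*+\frac H2\theta(\phi(t))^2,\\
G(t)=\frac2a\sin(\omega\phi(t))\,y(t),\qquad\hat H(t)=-\frac8{a^2}\cos(2\omega\phi(t))\,y(t),\\
\dot z=U,\quad\dot U=-cU+ck\Big[G(t)+\hat H(t)\int_{\phi(t)}^t\frac{U(\tau)\dd\tau}{1-\hat H(\tau)\,d(G(\tau))\,U(\tau)}\Big].
\end{gathered}
\end{equation}
In \cite{MOR}, $d$ is the derivative of the delay function. We allow any smooth $d$.

Both $G$ and $\hat H$ are functions of $\psi=\omega\phi$ and $x_2=z(\phi)$, which we denote by $\mathcal G$ and $\mathcal H$. They are trigonometric polynomials in $\psi$, with means $Hx_2$ and $H$. Put $j=\mathcal H\,d(\mathcal G)$. Since
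\[
\frac U{1-jU}=U+\frac{jU^2}{1-jU},\qquad\int_{\phi(t)}^tU\dd\tau=z(t)-z(\phi(t)),
\]
the loop \eqref{loop} is equation \eqref{eq} with
\[
\lambda=ck|H|,\quad f=ck\big[\mathcal G+\mathcal H\,(x_1-x_2)-Hx_1\big],\quad p=ck\mathcal H,\quad q=\frac j{1-jU}.
\]
The function $f$ has mean zero in $\psi$, so (A2) holds for small $\delta_0$. Moreover,
\begin{equation}\label{g}
f(\psi,0,0)=ck\,(g_1\sin\psi+g_3\sin3\psi),\quad g_1=\frac{8y^*+3Ha^2}{4a},\quad g_3=\frac{|H|a}4 .
\end{equation}

\subsection{Number of stable solutions and exact accuracy}

Under (A1), take $\delta_1$ from Theorem \ref{ultimate}. For large $\omega$, the \emph{ultimate error} of the loop is
\[
\mathcal E(\omega)=\sup_{\|z_0\|\le\delta_1}\ \limsup_{t\to\infty}|z(t)| .
\]
The results below remain true with any smaller fixed $\delta_1>0$. Let
\[
\Phi(x)=g_1\cos\Big(x-\frac\pi4\Big)-\frac{g_3}{\sqrt3}\cos\Big(3x-\frac\pi4\Big).
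\]

\begin{theorem}\label{main}
Let $D$ satisfy {\rm(A1)}, and suppose that $|\kappa_+|\ne|\kappa_-|$ or $8y^*+3Ha^2\ne0$. Then the constants $0<\rho_*\le\rho^*$ of the loop \eqref{loop} do not depend on $k$ or $c$, and
\begin{equation}\label{const}
\rho^*=\frac{|\kappa_+|^{-1/2}+|\kappa_-|^{-1/2}}{|H|\sqrt{2\pi a}}\ \max_x|\Phi(x)| .
\end{equation}
If $\kappa_+/\kappa_-$ is irrational, then $\rho_*=\rho^*$. Furthermore, the following statements hold.
\begin{enumerate}[label={\rm(\roman*)}]
\item There is $\gamma>0$ such that, for all large $\omega$, the loop has at least $\gamma\sqrt\omega$ exponentially stable $2\pi/\omega$--periodic solutions with $|z-\xi_\omega|\le\rho^*\omega^{-1/2}$ and $|U|\le C/\omega$.
\item The ultimate error tends to zero, and
\[
|\xi_\omega|+\frac{\rho_*-o(1)}{\sqrt\omega}\ \le\ \mathcal E(\omega)\ \le\ |\xi_\omega|+\frac{\rho^*+o(1)}{\sqrt\omega}.
\]
\item If $m\ge2$ and at each point of $[-a,a]$ one of $D',\dots,D^{(m)}$ is nonzero, then $\mathcal E(\omega)=O(\omega^{-1/m})$. In particular, $\mathcal E(\omega)$ has exact order $\omega^{-1/2}$ if all critical points of $D$ in $[-a,a]$ are nondegenerate.
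\item If $D'\neq0$ on $[-a,a]$ and $\kappa_+/\kappa_-$ is irrational, then $\sqrt\omega\,\mathcal E(\omega)\to\rho^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
Substituting \eqref{g} into \eqref{w} gives
\[
w_\pm(\alpha_\pm)=\pm\frac{ck}{\sqrt{2\pi a|\kappa_\pm|}}\,\Phi(x_\pm),\qquad x_\pm=\pm\sgn(\kappa_\pm)\,\alpha_\pm .
\]
Consequently,
\[
V_\alpha(u)=\frac{ck}{\sqrt{2\pi a}}\left[\frac{\Phi(x_++|\kappa_+|u)}{\sqrt{|\kappa_+|}}-\frac{\Phi(x_--|\kappa_-|u)}{\sqrt{|\kappa_-|}}\right].
\]
We first check (A3). If $|\kappa_+|\ne|\kappa_-|$, the frequency $3\max|\kappa_\pm|$ occurs in only one of the two terms, and its coefficient is nonzero because $g_3>0$. If $|\kappa_+|=|\kappa_-|$, then $g_1\ne0$ by hypothesis. Cancellation of the first and third harmonics would require, respectively,
\[
x_++x_-\equiv\frac\pi2\qquad\text{and}\qquad3(x_++x_-)\equiv\frac\pi2\pmod{2\pi}.
\]
These congruences are incompatible, so (A3) holds in both cases.

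The factor $ck$ cancels in $W/\lambda$. Since $\Phi(x+\pi)=-\Phi(x)$, we have $\max W=-\min W$, and \eqref{const} follows. If $\kappa_+/\kappa_-$ is irrational, every line $\alpha+\R\kappa$ is dense in $\mathbb T^2$, so $\rho_*=\rho^*$.

Statement (i) is Theorem \ref{many}. The upper bound in (ii) is Theorem \ref{ultimate}. For the lower bound, apply Theorem \ref{many} to two arbitrarily short intervals, adjacent to $\rho_*$ and to $-\rho_*$. For each $\omega$, use the first if $\xi_\omega\ge0$ and the second otherwise. The resulting periodic solutions have $\|z_0\|=o(1)$, so they enter the definition of $\mathcal E(\omega)$. Statements (iii) and (iv) follow from (ii) and Lemma \ref{force}(ii), with $m=1$ in the case of (iv).
\end{proof}

\begin{remark}
Subtracting a constant from the measured output changes $g_1$ but not $g_3$. In particular, Theorem \ref{main} applies when $y^*=0$, so exact knowledge of the optimal value does not remove the lower bound.
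\end{remark}

\subsection{Delays with a degenerate critical point}

The exponents in Theorem \ref{main}(iii) cannot be improved, and smoothness alone gives no rate. In the next theorem the lower bounds hold for every solution with small initial data.

\begin{theorem}\label{slow}
Fix $y^*,H,a,k,c$.
\begin{enumerate}[label={\rm(\roman*)}]
\item Let $m\ge3$, and let $D$ be a smooth bounded nonnegative delay that equals $2+\sigma(\theta-a/2)^m$ near $[-a,a]$, where $\sigma>0$. There are $\gamma>0$ and $\omega_j\to\infty$ such that, at $\omega=\omega_j$, every solution of \eqref{loop} with $\|z_0\|\le\delta_1$ satisfies
\[
\liminf_{t\to\infty}|z(t)|\ge\gamma\,\omega_j^{-1/m}.
\]
\item Let $\epsilon(\omega)>0$ tend to zero. There are a strictly increasing delay satisfying {\rm(A1)}, with exactly one critical point, and frequencies $\omega_j\to\infty$ such that, at $\omega=\omega_j$, every solution of \eqref{loop} with $\|z_0\|\le\delta_1$ satisfies
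\[
\liminf_{t\to\infty}|z(t)|\ge\epsilon(\omega_j).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem \ref{ultimate}, $\liminf_{t\to\infty}|z(t)|\ge|\xi_\omega|-C\omega^{-1/2}$. By Lemma \ref{force}(ii), it is enough to bound $|B(\omega)|$ from below, where $B(\omega)=\beta(0)$. Pairing $s$ with $\pi-s$ in \eqref{beta} and using \eqref{g}, we find
\[
B(\omega)=\int_{-a}^a\big[\mathsf k_1(\theta)\cos(\omega D(\theta))+\mathsf k_3(\theta)\cos(3\omega D(\theta))\big]\dd\theta,
\]
where the functions $\mathsf k_n\in C_c^\infty(-a,a)$ are given by
\[
\mathsf k_n(a\sin s)=\frac{ck\,g_n}{\pi}\,\chi(a\sin s)\,\frac{\sin ns}{a\cos s},\qquad|s|<\frac\pi2 .
\]
In both parts, $a/2$ will be a critical point of $D$. By the choice of $\delta_0$, this implies $\chi(a/2)=1$, and hence $\mathsf k_3(a/2)>0$.

For (i), Theorem \ref{osc}(iii) gives
\[
\omega^{1/m}B(\omega)={\rm Re}\,\big(B_1e^{2i\omega}+B_3e^{6i\omega}\big)+o(1)
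\]
with constants $B_1$ and $B_3\ne0$. The main term is a nonzero periodic function of $\omega$. Since $m>2$, this proves (i).

For (ii), we may assume that $\epsilon$ is nonincreasing and bounded on $[0,\infty)$, and that $\epsilon(\omega)\ge(1+\omega)^{-1/2}$. It then suffices to find $D$ with $\limsup_{\omega\to\infty}|B(\omega)|/\epsilon(\omega)=\infty$. Let $K(u)=(1-\cos u)/(\pi u^2)$ be the Fej\'er kernel, so that
\[
\int_\R K(u)\cos(ux)\dd u=\Lambda(x):=\max\{1-|x|,0\}.
\]
By dominated convergence, there are $\sigma_j\in(0,1]$, decreasing to zero, such that
\[
\int_\R K(u)\,\epsilon(|u|/\sigma_j)\dd u\le4^{-j}.
\]
Choose a smooth $D\colon\R\to[\frac32,\frac52]$ such that $D(a/2)=2$, $D'(a/2)=0$, $D'>0$ elsewhere, and
\[
D(a/2+2^{-j})\le2+\sigma_j/6\qquad\text{for all }j\ge1 .
\]
To obtain such a function, take a smooth partition of unity $(\chi_l)_{l\geq 1}$ on $\R\setminus\{a/2\}$ with compact supports, and set $D'=\sum_l\tau_l\chi_l$ with sufficiently small $\tau_l>0$. Each $\chi_l$ meets only finitely many of the intervals $[a/2,a/2+2^{-j}]$. It suffices that $\tau_l\|\chi_l\|_{C^l}\le2^{-l}$, that $\tau_l\int\chi_l\le2^{-l-1}$, and that $\tau_l\int\chi_l\le2^{-l}\sigma_j/6$ for these $j$.

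Since $D\in[\frac32,\frac52]$, Fubini's theorem and the product formula for cosines give
\[
2\int_\R K(u)\cos\Big(\frac{6u}{\sigma_j}\Big)B\Big(\frac{|u|}{\sigma_j}\Big)\dd u=\int_{-a}^a\Lambda\Big(\frac{3D(\theta)-6}{\sigma_j}\Big)\mathsf k_3(\theta)\dd\theta .
\]
As $j\to\infty$, the support of the integrand on the right shrinks to $a/2$, and the factor $\Lambda$ is at least $1/2$ on $[a/2,a/2+2^{-j}]$. So the right--hand side is at least $2^{-j}\,\mathsf k_3(a/2)/4$ for large $j$.

Suppose that $|B(\omega)|\le C\epsilon(\omega)$ for large $\omega$. Since $B$ is bounded, this holds for all $\omega\ge0$ with a larger $C$. The left--hand side is then at most $2C\,4^{-j}$, a contradiction.
\end{proof}

\subsection{The bound on the delay rate}

Assumption 5.1 of \cite{MOR} requires $\frac{\rm d}{{\rm d}t}D(\theta(t))$ to be bounded below, and bounded above by a constant smaller than one.

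\begin{remark}\label{rate}
For a fixed amplitude and a fixed delay satisfying (A1), no solution in $\Omega$ meets this requirement when $\omega$ is large. Indeed,
\[
\frac{\rm d}{{\rm d}t}D(\theta(t))=D'(z+a\sin\omega t)\,(\dot z+a\omega\cos\omega t).
\]
Twice in each period we have $a\sin\omega t=a-\delta_0$. At these times the first factor has the sign of $\kappa_+$ and is bounded away from zero, while $\cos\omega t$ takes two opposite nonzero values. At one of them the rate is therefore at least $\omega/C$.
\end{remark}

With the amplitude fixed, the requirement thus forces the state dependence to weaken as $\omega$ grows. The next result shows that this does not give an estimate that is uniform over the admissible delays.

\begin{theorem}\label{weak}
Fix $y^*,H,a,k,c$ and $0<\varkappa<1$. In \eqref{loop}, let
\[
D(\theta)=1+\frac{\varkappa\,\theta}{a\omega}\quad\text{for }|\theta|\le2a,\qquad d\equiv\frac{\varkappa}{a\omega}.
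\]
For large $\omega$, we have $|\frac{\rm d}{{\rm d}t}D(\theta(t))|\le(1+\varkappa)/2<1$ whenever $|z|+|U|\le a$. Nevertheless, there are $\sigma>0$ and $\omega_j\to\infty$ such that, at $\omega=\omega_j$, every solution defined for all $t\ge0$ satisfies
\[
\limsup_{t\to\infty}\big(|z(t)|+|U(t)|\big)\ge\sigma .
\]
\end{theorem}

\begin{proof}
The rate equals $\varkappa\cos\omega t+\varkappa U/(a\omega)$, which proves the first assertion. Suppose that $|z|+|U|\le\sigma$ for all large $t$, with $\sigma$ small. Then
\[
\psi(t)=\omega t-\varkappa\sin\omega t-\omega-\varkappa z(t)/a .
\]
The functions $f$ and $p$ do not depend on $\omega$, and $q$ is bounded uniformly for large $\omega$. Hence, for large $t$,
\[
\big|\ddot z(t)-f(\omega t-\varkappa\sin\omega t-\omega,0,0)\big|\le C\sigma,
\]
with $C$ independent of $\omega$ and $\sigma$. The long--time average of $\ddot z$ is zero. By \eqref{g} and the integral formula for the Bessel functions $J_n$, we obtain
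\[
ck\,\big|g_1J_1(\varkappa)\sin\omega+g_3J_3(3\varkappa)\sin3\omega\big|\le C\sigma .
\]
Since $J_3>0$ on $(0,3)$, the left--hand side is a nonzero periodic function of $\omega$. Let $\omega_j$ run through its large maximum points, and choose $\sigma$ so that $C\sigma$ is less than its maximum. This gives a contradiction.
\end{proof}

\subsection{An example}

\begin{example}
The simulation in \cite[Section 5.5]{MOR} uses $\theta^*=8$, $y^*=64$, $H=-1$, $a=0.2$ and, before translation, the delay $\frac12\sin^2(5\theta)$. Here
\[
\kappa_+=\tfrac52\sin82,\qquad\kappa_-=\tfrac52\sin78,\qquad g_1=639.85,\qquad g_3=0.05 .
\]
The ratio $\kappa_+/\kappa_-$ is irrational, because $e^i$ is transcendental. The critical points of the delay in $[7.8,8.2]$ are $5\pi/2$ and $13\pi/5$, and both are nondegenerate. By Theorem \ref{main}, $\mathcal E(\omega)$ has exact order $\omega^{-1/2}$ for every choice of $k$ and $c$. The stable periodic solutions spread over an interval of asymptotic radius $\rho^*\omega^{-1/2}$, with $\rho^*\approx1.15\times10^3$. These are statements about \eqref{loop} as $\omega\to\infty$. We make no claim about the simulated frequency $\omega=8$.
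\end{example}

\section{Conclusions}

When a state--dependent delay acts on the dither, the averaged force keeps an oscillating part that comes from the turning points of the dither. For delays satisfying (A1), the predictor--based loop still converges locally to a vanishing neighborhood of the optimizer, with no bound on the delay rate. Under the hypotheses of Theorem \ref{main}, however, it has at least a constant times $\sqrt\omega$ stable periodic solutions, and no fixed choice of gains makes its ultimate error smaller in order than $\omega^{-1/2}$. This order is attained when the critical points of the delay are nondegenerate.

Our results concern scalar inputs, a sinusoidal dither of fixed amplitude and smooth delays. We have not proved an upper bound on the number of periodic solutions.

\end{document}
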